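# ON SECOND-ORDER CONDITIONS AND FRACTIONAL EXPANSIONS OF OPTIMAL SOLUTIONS OF SUBANALYTIC SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We consider twice continuously differentiable semi-infinite programs that satisfy a constraint qualification and whose linearized constraints are subanalytic in the index. The active indices may be arbitrarily degenerate and need not be isolated. We show that every stationary point determines a flag of subspaces and rational weights in $[1,2]$, and that under the corresponding dilations the program converges to a limit semi-infinite program. Curves with these weights replace the parabolas of the classical theory, which are not sufficient. This gives a multiplier condition that is necessary and sufficient for quadratic growth. Under second-order sufficient conditions it also gives the asymptotics, in general of fractional order, of the optimal value and optimal solutions of perturbed programs. Neither second-order regularity nor solvability of the linearized program is assumed.

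*AMS subject classification.* Primary: 90C31. Secondary: 90C34, 49J52, 32B20.

*Key words.* Semi-infinite programming, sensitivity analysis, second-order conditions, subanalytic sets, Newton polygon.

## 1. Introduction

Let $T$ be a compact metric space, and for $t\ge0$ consider the program

$$(P_t)\qquad \min_{x\in\mathbb R^n} f(x,t)\quad\text{subject to}\quad h(x,t,\tau)\le0,\quad\tau\in T.$$

Write $z=(x,t)$. We assume throughout that $f$ and $h$, and their first and second derivatives in $z$, are continuous in $(z,\tau)$. We are interested in the behavior of $(P_t)$ near a feasible point of $(P_0)$, which we place at the origin. Put

$$b(\tau)=h(0,\tau),\quad a(\tau)=\nabla_z h(0,\tau),\quad H(\tau)=\nabla^2_{zz}h(0,\tau),\quad \Delta=\{\tau:b(\tau)=0\}.$$

The Mangasarian–Fromovitz condition requires a vector $v$ with

$$\nabla_xh(0,\tau)\cdot v<0,\qquad\tau\in\Delta. \tag{1.1}$$

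If all active indices are nondegenerate maximizers of $b$, then $(P_t)$ reduces locally to a finite program (Hettich and Jongen 1977). Shapiro (1994a) avoided this reduction. He proved that optimal solutions are $O(t)$ under (1.1), a second-order sufficient condition, and one further hypothesis: the linearized program has a solution $y$ such that the ray $(ty,t)$ violates the constraints by $O(t^2)$ only.

The subsequent theory tests the program along parabolas $sd+s^2w+o(s^2)$, following Ben-Tal and Zowe (1982), Kawasaki (1988) and Cominetti (1990). It yields exact results for second-order regular constraints (Bonnans, Cominetti and Shapiro 1998, 1999; Bonnans and Shapiro 2000) and for parabolically regular ones (Mohammadi, Mordukhovich and Sarabi 2021). Both notions express that parabolas suffice. For semi-infinite programs they are usually verified by assuming that $\Delta$ is a manifold from which $-b$ grows quadratically; see also Bonnans and Cominetti (1996). Even then, the second-order expansion of the optimal value requires a solvable linearized program. Without solvability, rates such as $t^{2/3}$ occur (Bonnans and Shapiro 2000, Example 4.54).

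Parabolas fail for very simple data. Consider

$$\min\ x_3-cx_1^2\quad\text{subject to}\quad x_1\tau^3+x_2\tau-x_3-\tau^6\le0,\quad \tau\in[-1,1]. \tag{1.2}$$

There is one active index, and its multiplier is positive. For $c<1/4$ the objective increases along every feasible parabola with $d\ne0$. Yet for $c>1/20$ it decreases along the feasible curve $(10s,-12s^{5/3},5s^2)$; see Example 5.1.

In this paper we show that curves of the latter kind always suffice, under a constraint qualification and the following condition on the first-order data.

**ASSUMPTION A.** *The set $T$ is a compact subanalytic subset of a Euclidean space. On a neighborhood of $\Delta$ in $T$ there are continuous subanalytic functions $\tilde b,\tilde a$ such that*

$$|b(\tau)-\tilde b(\tau)|+|a(\tau)-\tilde a(\tau)|\le\varepsilon(\tau)|b(\tau)|,$$

*where $\varepsilon(\tau)\to0$ as $\operatorname{dist}(\tau,\Delta)\to0$.*

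For subanalytic $T$, the assumption holds if $b$ and $a$ are analytic. It also holds if they are $C^\infty$, $\Delta$ is finite, and $-b\ge c\operatorname{dist}(\cdot,\Delta)^k$ for some $c,k>0$: take Taylor polynomials. Finally, it holds for a constraint $g(x,t)\in K$, where $g$ is any $C^2$ mapping and $K$ is a closed convex semialgebraic cone with nonempty interior. Here $T$ is the set of unit vectors in the polar cone, and $h=\tau\cdot g$.

In §2 we prove that an increasing subanalytic family of convex bodies shrinking to a point is asymptotically the orbit of one body under a diagonal group. In §3 this is used to construct the weights and the limit program, and to characterize quadratic growth by multipliers. Perturbations are treated in §4. In particular, under Assumption A the further hypothesis of Shapiro (1994a) can be dropped. His other two hypotheses give the expansion

$$\varphi(t)=\varphi(0)+\varphi'(0)t+\gamma t^\beta+o(t^\beta)$$

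of the local optimal value, and optimal solutions are $O(t^{\beta/2})$. The rational number $\beta\in(1,2]$ depends only on first-order data, $\gamma$ is the value of the limit program, and $\gamma>0$ if $\beta<2$. For subanalytic $b,a$ and a stronger second-order condition, we also determine the exact rate of the optimal solutions when it is slower than $t$. In §5 the limit program is computed for one-dimensional index sets.

For arbitrary data, quadratic growth is characterized by a lower limit of difference quotients (Ioffe 1991; Rockafellar and Wets 1998, Theorem 13.24; Christof and Wachsmuth 2018). Theorem 3.2 evaluates that limit. When all data are subanalytic, the existence of some Puiseux expansion of $\varphi$ is standard, but this identifies neither its exponents nor its coefficients. The closest precedent for §2 known to us is the weighted homogeneous normal form of Schulz (1991) for smooth convex functions of finite type.

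## 2. Weighted limits of convex sets

"Subanalytic" will always mean globally subanalytic. We use the following facts (van den Dries and Miller 1996).

* Sets defined by first-order formulas from subanalytic sets are subanalytic.
* A subanalytic family of nonempty sets has a subanalytic selection.
* A subanalytic function of $s>0$ either vanishes for small $s$, or is asymptotic to $cs^\alpha$ as $s\to0^+$, with $c\ne0$ and $\alpha$ rational.

Consequently a bounded subanalytic family of nonempty compact sets converges in the Hausdorff metric as $s\to0^+$. Indeed, its distance functions are equi-Lipschitz and converge pointwise.

Let $Z$ be a Euclidean space of dimension $N$. A basis $e_1,\dots,e_N$ and positive *weights* $\alpha_1,\dots,\alpha_N$ define dilations and a flag of subspaces:

$$D_s\Big(\sum u_je_j\Big)=\sum s^{\alpha_j}u_je_j,\qquad Z_\alpha=\operatorname{span}\{e_j:\alpha_j\le\alpha\}.$$

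We say that $D_s$ *normalizes* a family $\Sigma(s)$ if, for small $s$, the sets $D_s^{-1}\Sigma(s)$ are uniformly bounded and contain a fixed ball. The ball need not be centered at the origin. We write $A\asymp B$ if $A/B$ stays between two positive constants.

**THEOREM 2.1.** *Let $\Sigma(s)\subset Z$, $0<s\le s_0$, be a subanalytic family of compact convex sets with nonempty interior, increasing in $s$, with intersection $\{0\}$. Then there are dilations with rational weights that normalize it. Any prescribed nonzero linear form can be taken as one of the coordinates $u_j$.*

*For any family of sets, all normalizing dilations have the same weights and the same flag.*

PROOF. For a linear form $\xi\ne0$ put $m_\xi(s)=\max_{\Sigma(s)}|\xi|$. This function is positive and subanalytic, and it tends to zero. Hence $m_\xi(s)\sim c\,s^{\operatorname{ord}\xi}$ with $c>0$ and a positive rational number $\operatorname{ord}\xi$. Put $\operatorname{ord}0=\infty$.

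The sets $\{\xi:\operatorname{ord}\xi\ge\alpha\}$ form a finite chain of subspaces. Choose a basis of the smallest nonzero one and extend it successively along the chain, inserting the prescribed form when its order is reached. Use the resulting forms as coordinates and their orders as weights. By construction, a nonzero combination of coordinates of weight $\alpha$ has order exactly $\alpha$.

The sets $D_s^{-1}\Sigma(s)$ are uniformly bounded, so they converge to a compact convex set $\hat\Sigma$ containing $0$. For $0<c\le1$,

$$D_cD_{cs}^{-1}\Sigma(cs)=D_s^{-1}\Sigma(cs)\subset D_s^{-1}\Sigma(s),$$

and therefore $D_c\hat\Sigma\subset\hat\Sigma$.

Suppose that $\hat\Sigma$ has empty interior. Then some form $\xi\ne0$ vanishes on it. Write $\xi=\sum_\alpha\xi_\alpha$, where $\xi_\alpha$ involves only coordinates of weight $\alpha$. For $u\in\hat\Sigma$,

$$0=\xi(D_cu)=\sum_\alpha c^\alpha\xi_\alpha(u),\qquad0<c\le1.$$

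Thus every $\xi_\alpha$ vanishes on $\hat\Sigma$. But if $\xi_\alpha\ne0$, then $\max_{\hat\Sigma}|\xi_\alpha|=\lim s^{-\alpha}m_{\xi_\alpha}(s)>0$. This contradiction shows that $\hat\Sigma$ has interior points. By convexity, a closed ball in its interior lies in $D_s^{-1}\Sigma(s)$ for small $s$.

Finally, any normalizing dilations satisfy $\sup_{\Sigma(s)}|\xi|\asymp\max_js^{\alpha_j}|\xi(e_j)|$. So the annihilator of $Z_\alpha$ consists of the forms that are $o(s^\alpha)$ on $\Sigma(s)$. This determines the flag and the weights. □

## 3. Second-order conditions for semi-infinite programs

In this section there is no distinguished parameter. We consider

$$\min F(z)\quad\text{subject to}\quad z\in\Phi=\{z\in Z:h(z,\tau)\le0,\ \tau\in T\},$$

where $F$ is $C^2$, $0\in\Phi$, and $b,a,H,\Delta$ are defined as in §1, with $\Delta\ne\emptyset$. We write $H[z]$ for $z\cdot Hz$.

Assume that some vector $\bar v$ satisfies $a(\tau)\cdot\bar v<0$ on $\Delta$. By compactness, $\bar v$ can be scaled so that, for some $\delta>0$,

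$$b(\tau)+a(\tau)\cdot\bar v\le-2\delta,\qquad\tau\in T. \tag{3.1}$$

Linearizing all the constraints, including the inactive ones, gives the convex set

$$C=\{z:b(\tau)+a(\tau)\cdot z\le0,\ \tau\in T\}.$$

We first describe the limit of $\Phi$ under a substitution $z=w_s+A_su$, where $w_s\in C$ and $A_s$ is a linear mapping from a Euclidean space into $Z$. Except in Theorem 4.2, we shall have $w_s=0$ and $A_s=D_s$. Put

$$b_s=b+a\cdot w_s,\qquad a_s=A_s^{\mathsf T}a,\qquad E_s=|b_s|+|a_s|,$$

$$T_s=\Big\{\Big(\tau,\frac{b_s(\tau)}{E_s(\tau)},\frac{a_s(\tau)}{E_s(\tau)},\frac{s^2}{E_s(\tau)}\Big):\tau\in T\Big\}.$$

Consider the following conditions as $s\to0^+$.

(R1) The limits $\hat w=\lim w_s/s$ and $\pi=\lim A_s/s$ exist.

(R2) There is a fixed ball $B$ with $w_s+A_sB\subset C$.

(R3) We have $s^2\bar v=A_sv_s$, where $v_s$ has a limit $\hat v$.

(R4) The sets $T_s$ converge in the Hausdorff metric to a compact set $\hat T$.

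Conditions (3.1), (R1) and (R3) give, for small $s$,

$$a_s\cdot v_s\le-\delta s^2+s^2|b_s|. \tag{3.2}$$

Hence $E_s\ge cs^2$ with $c>0$, so the sets $T_s$ are well defined and uniformly bounded. For $\omega=(\tau,\eta_0,\eta,\kappa)$ define

$$\hat h(u,\omega)=\eta_0+\eta\cdot u+\tfrac12\kappa H(\tau)[\hat w+\pi u],\qquad \hat\Phi=\{u:\hat h(u,\omega)\le0,\ \omega\in\hat T\}.$$

Note that $\eta_0\le0\le\kappa$ on $\hat T$. We call $u$ *strictly feasible* if $\hat h(u,\cdot)<0$ on $\hat T$.

**LEMMA 3.1.** *Suppose that* (3.1) *and* (R1)–(R4) *hold.*

(a) *If $s_k\to0^+$, $u_k\to u$ and $w_{s_k}+A_{s_k}u_k\in\Phi$, then $u\in\hat\Phi$.*

(b) *If $u$ is strictly feasible, then $w_s+A_su\in\Phi$ for small $s$.*

(c) *Strictly feasible points are dense in $\hat\Phi$. In particular, every $u\in\hat\Phi$ is the limit of a path $u(s)$ with $w_s+A_su(s)\in\Phi$.*

PROOF. Uniformly in $\tau$ and for bounded $u$,

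$$h(w_s+A_su,\tau)=b_s+a_s\cdot u+\tfrac12s^2H(\tau)[\hat w+\pi u]+o(s^2).$$

Since $s^2/E_s$ is bounded, (R4) implies that

$$\max_{\tau\in T}\frac{h(w_s+A_su,\tau)}{E_s(\tau)}\longrightarrow\max_{\omega\in\hat T}\hat h(u,\omega)$$

uniformly on bounded sets. This proves (a) and (b).

We may suppose that $B$ has center $2\bar u$ and radius $2\epsilon\le1$. By (R2), $b_s+2a_s\cdot\bar u+2\epsilon|a_s|\le0$, and hence $b_s+a_s\cdot\bar u\le-\epsilon E_s$. Divide this inequality and (3.2) by $E_s$ and pass to the limit. On $\hat T$ we obtain

$$\eta_0+\eta\cdot\bar u\le-\epsilon,\qquad\eta\cdot\hat v\le-\delta\kappa.$$

Also $\pi\hat v=\lim s\bar v=0$. Let $u\in\hat\Phi$, $0<\lambda<1$ and $K>0$. Then

$$\hat h\big((1-\lambda)u+\lambda\bar u+K\lambda\hat v,\ \omega\big)\le(1-\lambda)\hat h(u,\omega)-\lambda\epsilon-K\lambda\delta\kappa+K_1\lambda\kappa,$$

where $K_1$ does not depend on $\lambda$, $K$ or $\omega$. For $K\ge K_1/\delta$ the right-hand side is at most $-\lambda\epsilon$. This proves density. The last assertion follows from (b) by a diagonal argument. □

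Now let $\ell(z)=\nabla F(0)\cdot z$. We call the origin *stationary* if $\ell\ge0$ on $C$. Under (3.1) this is the usual first-order necessary condition. The weights will be those of the sections

$$\Sigma(s)=\{z\in C:\ \ell(z)\le s^2,\ |z|\le s\}. \tag{3.3}$$

Constraints indexed outside a neighborhood of $\Delta$ are inactive near the origin. Under Assumption A we may therefore shrink $T$ so that $\tilde b,\tilde a$ are defined on all of $T$ and $\varepsilon\le1/3$.

**THEOREM 3.1.** *Suppose that Assumption* A *and* (3.1) *hold and that the origin is stationary. Then the sections* (3.3) *are normalized by dilations $D_s$ with rational weights in $[1,2]$. Any prescribed nonzero linear form can be taken as a coordinate. The weights and the flag are determined by $b$, $a$ and $\ell$. Moreover:*

(i) *Conditions* (R1)–(R4) *hold with $w_s=0$ and $A_s=D_s$, and $\pi$ is the coordinate projection onto $Z_1$.*

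(ii) *We have $\ell(D_su)=s^2\ell(u)$ and, uniformly on bounded sets,*

$$\frac{F(D_su)-F(0)}{s^2}\longrightarrow q(u):=\ell(u)+\tfrac12\nabla^2F(0)[\pi u].$$

(iii) *We have $D_c\hat\Phi=\hat\Phi$ for every $c>0$.*

(iv) *If $u\in\hat\Phi$, $u\ne0$ and $\pi u=0$, then $\ell(u)>0$.*

PROOF. Define $\tilde\Sigma(s)$ as in (3.3), with $\tilde b,\tilde a$ in place of $b,a$. Let $s\le1$. If $z\in\Sigma(s)$, then

$$\tilde b+\tilde a\cdot z/2\le b/2+\varepsilon|b|\le0.$$

If $z\in\tilde\Sigma(s)$, then $b+a\cdot z/2\le\tilde b/2+\varepsilon|b|\le0$. Thus $\frac12\tilde\Sigma(s)\subset\Sigma(s)\subset2\tilde\Sigma(s)$.

By (3.1), $C$ contains the origin and a ball about $\bar v$. Hence $\Sigma(s)$ contains a ball of radius $cs^2$. Theorem 2.1 applies to $\tilde\Sigma(s)$, and the resulting dilations normalize $\Sigma(s)$ as well. The inequalities

$$cs^2|\xi|\le\max_{\Sigma(s)}|\xi|\le s|\xi|$$

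show that the weights lie in $[1,2]$. Since $0\le\ell\le s^2$ on $\Sigma(s)$, we have $\ell(e_j)=0$ unless $\alpha_j=2$. This gives (ii).

Conditions (R1)–(R3) are now immediate, with $v_s=s^2D_s^{-1}\bar v$. Define $\tilde T_s$ using $\tilde b,\tilde a$. For small $s$, the vectors $(b,D_s^{\mathsf T}a)$ and $(\tilde b,D_s^{\mathsf T}\tilde a)$ differ by at most $\varepsilon(\tau)E_s(\tau)$. So the points of $T_s$ and $\tilde T_s$ with the same $\tau$ differ by $O(\varepsilon(\tau))$, uniformly in $s$. Away from $\Delta$, both points tend uniformly to $(\tau,-1,0,0)$. Hence the Hausdorff distance between $T_s$ and $\tilde T_s$ tends to zero. The family $\tilde T_s$ is bounded and subanalytic, and (R4) follows.

Given $u\in\hat\Phi$, take a path $u(s)$ as in Lemma 3.1(c). Then $D_sD_cu(cs)\in\Phi$, so $D_cu\in\hat\Phi$ by Lemma 3.1(a). This proves (iii).

Suppose that $u\in\hat\Phi$, $\pi u=0$ and $\ell(u)\le0$. For every $c>0$, the point $u'=D_cu$ has the same three properties. In particular, $\eta_0+\eta\cdot u'\le0$ on $\hat T$. Apply Lemma 3.1(c) to the affine constraints defining $C$, which have the same set $\hat T$. We get $u'(s)\to u'$ with $D_su'(s)\in C$. Furthermore, $|D_su'(s)|=o(s)$ and $\ell(D_su'(s))\le o(s^2)$. Therefore $D_su'(s)\in\Sigma(s)$ for small $s$. By normalization, $|D_cu|$ is bounded independently of $c$. This forces $u=0$. □

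Normalization has been used in two ways. The ball inside $D_s^{-1}\Sigma(s)$ supplies a constraint qualification for the limit program. The boundedness of these sets gives (iv), which will prevent minimizing sequences from escaping to infinity.

Consider now the quantity

$$V(d)=\liminf_{\substack{s\to0^+,\ d'\to d\\ sd'\in\Phi}}\frac{F(sd')-F(0)}{s^2},$$

which is half of the second subderivative of the program. Call a finite system of numbers $\lambda_i\ge0$ and points $\omega_i=(\tau_i,\eta_0^i,\eta^i,\kappa_i)\in\hat T$ *balanced* if

$$\ell(e_j)+\sum_i\lambda_i\,\eta^i\cdot e_j=0\qquad\text{whenever }\alpha_j>1. \tag{3.4}$$

The definition of $T_s$ shows that on $\hat T$ we have $\kappa b(\tau)=0$, while $\kappa\,a(\tau)\cdot e_j$ equals $\eta\cdot e_j$ if $\alpha_j=2$ and equals zero otherwise. The equations of weight two in (3.4) therefore say that the measure

$$\mu=\sum_i\lambda_i\kappa_i\,\delta_{\tau_i}$$

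is an ordinary Lagrange multiplier. Each coordinate of weight strictly between one and two contributes an additional equation.

**THEOREM 3.2.** *Under the assumptions of Theorem* 3.1,

$$V(d)=\min\{q(u):u\in\hat\Phi,\ \pi u=d\}, \tag{3.5}$$

*where $\min\emptyset=+\infty$. For $d\in Z_1$,*

$$2V(d)=\sup\Big\{\nabla^2F(0)[d]+\int H(\tau)[d]\,\mu(d\tau)+2\sum_i\lambda_i(\eta_0^i+\eta^i\cdot d)\Big\}, \tag{3.6}$$

*the supremum being taken over all balanced systems.*

*If the origin is a local minimizer, then* (3.6) *is nonnegative on $Z_1$. The quadratic growth condition*

$$F(z)\ge F(0)+c|z|^2\quad\text{for some }c>0\text{ and all }z\in\Phi\text{ near }0$$

*holds if and only if* (3.6) *is positive for every nonzero $d\in Z_1$.*

PROOF. Lemma 3.1(c) and Theorem 3.1(ii) give $V(\pi u)\le q(u)$ for $u\in\hat\Phi$. For the converse put

$$\rho\Big(\sum z_je_j\Big)=\max_j|z_j|^{1/\alpha_j},$$

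so that $\rho(D_sz)=s\rho(z)$. Let $z_k\in\Phi$ and $s_k\to0^+$ satisfy $z_k/s_k\to d$ and $F(z_k)-F(0)\le Ks_k^2$. Put $\sigma_k=\rho(z_k)$; then $\sigma_k\to0$.

Suppose that $\sigma_k/s_k\to\infty$ along a subsequence. A limit point $u$ of $D_{\sigma_k}^{-1}z_k$ satisfies

$$u\in\hat\Phi,\qquad\rho(u)=1,\qquad\pi u=\lim z_k/\sigma_k=0,\qquad q(u)\le0.$$

This contradicts Theorem 3.1(iv). So $D_{s_k}^{-1}z_k$ is bounded. Each of its limit points $u$ lies in $\hat\Phi$ and satisfies $\pi u=d$, and the corresponding difference quotients tend to $q(u)$. This proves (3.5), including attainment.

For $d\in Z_1$, write $u=d+w$ with $w\in\ker\pi$. Then $V(d)-\frac12\nabla^2F(0)[d]$ is the value $m$ of the linear program

$$\min_{w\in\ker\pi}\ell(w)\quad\text{subject to}\quad\hat h(d,\omega)+\eta\cdot w\le0,\quad\omega\in\hat T.$$

Every balanced system satisfies $\sum\lambda_i\hat h(d,\omega_i)\le m$. To prove (3.6) we must show that the supremum of these sums is $m$.

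We use Rockafellar (1970, Theorem 21.3): if a system of affine inequalities $g_i\le0$ is inconsistent and the $g_i$ have no common direction of recession, then some finite nonnegative combination of the $g_i$ is a positive constant. Take a real number $m'<m$ and append the inequality $\ell(w)\le m'$. A common direction of recession would satisfy $\ell(w)\le0$ and $\eta\cdot w\le0$ on $\hat T$. Since $\eta_0\le0$, it would belong to $\hat\Phi$, contrary to Theorem 3.1(iv). We thus obtain $\lambda_0,\lambda_i\ge0$ with

$$\lambda_0\ell(w)+\sum\lambda_i\eta^i\cdot w=0\quad(w\in\ker\pi),\qquad\sum\lambda_i\hat h(d,\omega_i)>\lambda_0m'.$$

For $d=0$ and $m'=-1$, the last inequality forces $\lambda_0>0$, so balanced systems exist. For general $d$, if $\lambda_0>0$ we divide by it. If $\lambda_0=0$, we add a large multiple of the system just found to any balanced system. In either case we get a balanced system whose sum exceeds $m'$. This proves (3.6).

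Local optimality implies $V\ge0$, and quadratic growth implies $V(d)\ge c|d|^2$. If quadratic growth fails, compactness of the unit sphere gives a unit vector $d$ with $V(d)\le0$. By (3.5), this vector lies in $Z_1$. □

## 4. Expansions of optimal values and optimal solutions

We return to $(P_t)$. In place of (1.1), it will mostly be enough to assume the weaker directional condition of Gollan (1984):

$$a(\tau)\cdot(y,1)<0\quad\text{for some }y\text{ and all }\tau\in\Delta. \tag{4.1}$$

Let $L(z,\mu)=f(z)+\int h(z,\tau)\mu(d\tau)$, and let $\Lambda_0$ be the set of finite nonnegative measures on $\Delta$ with $\nabla_xL(0,\mu)=0$. Denote by $p_0$ the value of the linearized program

$$(\mathscr L)\qquad\min_y\ \nabla f(0)\cdot(y,1)\quad\text{subject to}\quad a(\tau)\cdot(y,1)\le0,\quad\tau\in\Delta.$$

Condition (4.1) is the Slater condition for $(\mathscr L)$. By duality, $p_0=-\infty$ if $\Lambda_0$ is empty. Otherwise $p_0$ is the maximum of $\partial_tL(0,\mu)$ over $\Lambda_0$, and we denote the set of maximizers by $\Lambda_1$. A vector $d\in\mathbb R^n$ is *critical* if $\nabla_xf(0)\cdot d\le0$ and $\nabla_xh(0,\tau)\cdot d\le0$ on $\Delta$.

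We apply §3 in the space of $z=(x,t)$, adding $-t\le0$ as a constraint with an isolated index. We write $t(u)$ for the $t$-component of a vector $u$. There are two cases.

*Case I: $\Lambda_0\ne\emptyset$.* Fix $p\le p_0$ and put $F=R=f-f(0)-pt$. If $(x,t)\in C$ and $t>0$, then $x/t$ is feasible for $(\mathscr L)$. Such points are dense in $C$, so the origin is stationary. In Theorem 3.1 take $t$ as a coordinate, and call its weight $\alpha_t$. Put $\alpha_R=2$ and $r=q$.

If $p<p_0$, then $(p_0-p)t\le\ell$ on $C$, so $\alpha_t=2$. If $p=p_0$, then for every $K>0$ there is a Slater point $y$ of $(\mathscr L)$ with $\ell(y,1)\le1/K$. The point $Ks^2(y,1)$ lies in $\Sigma(s)$ for small $s$, and hence $\alpha_t<2$.

*Case II: $\Lambda_0=\emptyset$.* Put $p=0$ and $R=f-f(0)$, and add the further constraint $R\le0$. Since $(\mathscr L)$ has Slater points with arbitrarily negative objective values, (3.1) can still be satisfied. Apply Theorem 3.1 with $F=t$, so that $t$ has weight $\alpha_t=2$. Take $r(u)=\nabla f(0)\cdot u$ as a coordinate, and call its weight $\alpha_R$. For the Slater points just mentioned, $s^2(y,1)\in\Sigma(s)$ when $s$ is small. Hence $\alpha_R<2$.

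In both cases

$$t(D_su)=s^{\alpha_t}t(u),\qquad R(D_su)=s^{\alpha_R}\big(r(u)+o(1)\big)$$

uniformly on bounded sets. Put $\beta=\alpha_R/\alpha_t$. The limit program is

$$(Q)\qquad\min\ r(u)\quad\text{subject to}\quad u\in\hat\Phi,\quad t(u)=1.$$

**ASSUMPTION B.** *We have $r(u)>0$ for every nonzero $u\in\hat\Phi$ with $t(u)=0$.*

Corollary 4.1 will show that the familiar second-order conditions imply this assumption. Under Assumption B, the origin is a strict local minimizer of $(P_0)$. Otherwise there would be nonzero feasible points $z_k=(x_k,0)\to0$ with $R(z_k)\le0$, and a limit point of $D_{\rho(z_k)}^{-1}z_k$ would violate the assumption.

Fix a closed ball $U$ about the origin in which the origin is the only minimizer of $(P_0)$. From now on, the optimal value $\varphi(t)$ and the optimal solutions refer to $(P_t)$ restricted to $U$.

**THEOREM 4.1.** *Suppose that* (4.1) *and Assumptions* A *and* B *hold. Then $(Q)$ has a finite value $\gamma$ and a nonempty compact solution set $S$, and*

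$$\varphi(t)=\varphi(0)+pt+\gamma t^\beta+o(t^\beta). \tag{4.2}$$

*If $x(t)$ is feasible and $o(t^\beta)$-optimal, and $s=t^{1/\alpha_t}$, then*

$$\operatorname{dist}\big(D_s^{-1}(x(t),t),\,S\big)\to0.$$

*In particular, $x(t)=O(t^{1/\alpha_t})$, and every limit point of $t^{-1/\alpha_t}(x(t),t)$ belongs to $\pi S$. In Case* II *we have $\gamma<0$.*

PROOF. Since $0\in\hat\Phi$, strictly feasible points exist by Lemma 3.1(c). Because of the added constraints, every such point $u$ satisfies $t(u)>0$, and in Case II also $r(u)<0$. By Theorem 3.1(iii), $(Q)$ is feasible, and $\gamma<0$ in Case II.

For a strictly feasible $u$, put $\sigma=(t/t(u))^{1/\alpha_t}$. For small $t$, the point $D_\sigma u$ is feasible and its last component is $t$. Hence

$$\limsup_{t\to0^+}\frac{\varphi(t)-\varphi(0)-pt}{t^\beta}\le\frac{r(u)}{t(u)^\beta}.$$

By Lemma 3.1(c), this upper limit is at most $\gamma$, which at this stage could be $-\infty$.

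Let $x(t)$ be feasible and $o(t^\beta)$-optimal, and put $z=(x(t),t)$. The upper estimate gives $R(z)\le Ks^{\alpha_R}$. In Case II it also gives $R(z)<0$, so the added constraint is satisfied. Moreover $z\to0$, by the choice of $U$.

Suppose that $\rho(z)/s\to\infty$ along a sequence. A limit point $u$ of $D_{\rho(z)}^{-1}z$ is then a nonzero element of $\hat\Phi$ with $t(u)=0$ and $r(u)\le0$. This contradicts Assumption B. Thus $D_s^{-1}z$ is bounded.

Each limit point $u$ of $D_s^{-1}z$ is feasible for $(Q)$, and along the corresponding sequence

$$r(u)=\lim R(z)/t^\beta\le\gamma.$$

So $\gamma$ is finite, $u\in S$, and (4.2) holds. The assertion about $\pi S$ follows from $D_s/s\to\pi$.

Finally, $S$ is closed. If $u_k\in S$ and $\rho(u_k)\to\infty$, then a limit point of $D_{\rho(u_k)}^{-1}u_k$ violates Assumption B. Hence $S$ is compact. □

**COROLLARY 4.1.** *Suppose that* (4.1) *and Assumption* A *hold. Then Theorem* 4.1 *applies in each of the following situations.*

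(a) *$\Lambda_0\ne\emptyset$, $p=p_0$, and for every nonzero critical $d$ there is $\mu\in\Lambda_1$ with $\nabla^2_{xx}L(0,\mu)[d]>0$. Here $1<\beta\le2$, optimal solutions are $O(t^{\beta/2})$, and $\gamma>0$ if $\beta<2$.*

(b) *Condition* (1.1) *holds, $(P_0)$ has quadratic growth at the origin, and $p<p_0$. Here $\beta=1$, and the right derivative of $\varphi$ at zero is $p+\gamma$.*

(c) *$\Lambda_0=\emptyset$, and for every nonzero critical $d$ there is a finite measure $\mu\ge0$ on $\Delta$ with*

$$\int\nabla_xh(0,\tau)\,\mu(d\tau)=0,\qquad\int\nabla^2_{xx}h(0,\tau)[d]\,\mu(d\tau)>0.$$

*Here $1/2\le\beta<1$.*

PROOF. The ranges of $\beta$ were found above. Let $u\in\hat\Phi$ be nonzero with $t(u)=0$, and write $\pi u=(d,0)$. Choose feasible points $z_s=D_su(s)$ with $u(s)\to u$. Then $z_s/s\to(d,0)$, and $d$ is critical. In Case I, Theorem 3.1(iv) gives $q(u)>0$ if $d=0$. So in (a) and (b) we may suppose that $d\ne0$.

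(a) For $\mu\in\Lambda_1$, the function $R+\int h\,d\mu$ vanishes at the origin together with its gradient. Therefore

$$R(z_s)\ge\tfrac12s^2\nabla^2_{xx}L(0,\mu)[d]+o(s^2),$$

and a suitable $\mu$ gives $q(u)>0$. If $\beta<2$, then $\alpha_t>1$, so $t(\pi u)=0$ for every $u$. The same argument then gives $q>0$ on $\hat\Phi\setminus\{0\}$, and hence $\gamma>0$.

(b) Here $t(z_s)=o(s^2)$. By (1.1), the $x$-component of $z_s$ is within $o(s^2)$ of a feasible point of $(P_0)$. Quadratic growth gives $q(u)\ge c|d|^2>0$.

(c) Again $t(z_s)=o(s^2)$. If $d\ne0$, the corresponding measure gives

$$0\ge\int h(z_s,\tau)\,\mu(d\tau)=\tfrac12s^2\int\nabla^2_{xx}h(0,\tau)[d]\,\mu(d\tau)+o(s^2),$$

which is impossible. If $d=0$, then $\pi u=0$ and $\ell(u)=t(u)=0$, contrary to Theorem 3.1(iv). So no such $u$ exists, and Assumption B holds. □

For finite $T$ the weights are $1$ and $2$. The three cases then have the exponents $2$, $1$ and $1/2$ known from nonlinear programming (Gauvin and Janin 1988; Bonnans, Ioffe and Shapiro 1992).

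The second-order condition in (a) is that of Shapiro (1994a). His further hypothesis forces $\beta=2$. Indeed, moving $(ty,t)$ a distance $O(t^2)$ toward $\bar v$ then produces a point of $\Sigma(Kt)$, so that $\alpha_t=1$.

When $\beta<2$ in (a), the exponent in (4.2) is exact. The solutions may nevertheless be $o(t^{\beta/2})$, because $\pi S$ may contain zero. Their exact order can be found by centering the rescaling at a moving point. Under (1.1), for small $t$, let $y(t)$ be the solution of the strongly convex program

$$\min_y\ \psi(y):=\nabla_xf(0)\cdot y+\tfrac12|y|^2\quad\text{subject to}\quad b(\tau)+a(\tau)\cdot(y,t)\le0,\quad\tau\in T. \tag{4.3}$$

It involves only first-order data. In the next theorem $t$ is fixed by the substitution, so the constraint $-t\le0$ is not added.

**THEOREM 4.2.** *Suppose that $T$, $b$ and $a$ are subanalytic,* (1.1) *holds, and $\Lambda_0\ne\emptyset$. Suppose that $\nabla^2_{xx}L(0,\mu)[d]>0$ for every $\mu\in\Lambda_1$ and every nonzero critical $d$. Let $\theta\in(0,1]$ be the rational number with $t+|y(t)|\asymp t^\theta$. Then optimal solutions $\bar x(t)$ of $(P_t)$ satisfy*

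$$t+|\bar x(t)|\asymp t^\theta. \tag{4.4}$$

*Put $s=t^\theta$ and $w_s=(y(t),t)$. There are isomorphisms $A_s:\mathbb R^n\to\mathbb R^n\times\{0\}$, constructed from first-order data, such that* (R1)–(R4) *hold and the limit $\hat\ell=\lim s^{-2}A_s^{\mathsf T}\nabla f(0)$ exists. The program*

$$\min\big\{\hat\ell\cdot u+\tfrac12\nabla^2f(0)[\hat w+\pi u]:u\in\hat\Phi\big\} \tag{4.5}$$

*attains its value $\gamma'$, and*

$$\varphi(t)=\varphi(0)+\nabla f(0)\cdot(y(t),t)+\gamma't^{2\theta}+o(t^{2\theta}).$$

*Every limit point of $t^{-\theta}(\bar x(t),t)$ equals $\hat w+\pi u$ for a solution $u$ of* (4.5).

PROOF. Write $g=\nabla f(0)$, $g_x=\nabla_xf(0)$, $y=y(t)$, $w=(y,t)$ and $z=(\bar x(t),t)$. By Corollary 4.1(a), $z\to0$. By (1.1) we can take $\bar v=(v,0)$ in (3.1). Thus (4.3) has a Slater point uniformly in small $t$, and has bounded multipliers $\mu_t$. They satisfy

$$\nabla_xL(0,\mu_t)=-y,\qquad\int(b+a\cdot w)\,d\mu_t=0.$$

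It follows that

$$p_0t\le g\cdot w=-|y|^2+t\,\partial_tL(0,\mu_t)+\int b\,d\mu_t.$$

Since $b\le0$, this shows that $y\to0$ and that all weak* limit points of $\mu_t$ lie in $\Lambda_1$. The function $y(t)$ is subanalytic, so $\theta$ is well defined.

Near the origin, adding $K|\zeta|^2\bar v$, with $K$ large, takes a point $\zeta\in C$ into $\Phi$ and a point $\zeta\in\Phi$ into $C$. Optimality of $z$ and of $w$ therefore gives

$$f(z)-f(0)\le g\cdot w+O(|w|^2),\qquad g\cdot w+\tfrac12|y|^2\le g\cdot z+O(|z|^2). \tag{4.6}$$

On the other hand,

$$f(z)\ge L(z,\mu_t)=f(0)+g\cdot w-y\cdot(\bar x-y)+\tfrac12\nabla^2L(0,\mu_t)[z]+o(|z|^2).$$

Suppose that $|w|=o(|z|)$ along a sequence. Passing to a subsequence, we have $\mu_t\to\mu\in\Lambda_1$ and $z/|z|\to(d,0)$. The vector $d$ is critical by feasibility and (4.6). The last two displays give $\nabla^2_{xx}L(0,\mu)[d]\le0$, a contradiction. Hence $|z|=O(|w|)$.

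Conversely, let $\nu_t$ be a multiplier of $(P_t)$ at $\bar x(t)$. These measures are bounded by (1.1). We have $\nabla_xL(0,\nu_t)=O(|z|)$ and $\int(b+a\cdot z)\,d\nu_t=O(|z|^2)$. Therefore

$$g\cdot w\ge g\cdot w+\int(b+a\cdot w)\,d\nu_t\ge g\cdot z-K|z|(|z|+|y|).$$

With (4.6), this gives $|y|=O(|z|)$ and proves (4.4).

Now consider the convex sets

$$W_s=\{\xi\in\mathbb R^n:(y+\xi,t)\in C,\ \psi(y+\xi)\le\psi(y)+s^2\}.$$

They contain the origin and, by the Slater condition, a ball of radius $cs^2$. Optimality of $y$ gives $(g_x+y)\cdot\xi\ge0$ on $W_s$. Consequently $|\xi|=O(s)$ and $g_x\cdot\xi=O(s^2)$ on $W_s$.

Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. Choose, subanalytically in $s$, a matrix $A_s$ with columns in $W_s$ and with maximal $|\det A_s|$. The set $A_s^{-1}W_s$ contains the standard simplex, and by Cramer's rule it lies in $[-1,1]^n$. Hence $A_s/s$, $A_s^{\mathsf T}g_x/s^2$ and $s^2A_s^{-1}$ are bounded. Being subanalytic, they converge. This gives (R1)–(R3) and the existence of $\hat\ell$. The family $T_s$ is bounded and subanalytic, so (R4) holds too.

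Uniformly for bounded $u$, the quotient $s^{-2}\big(f(w+A_su)-f(0)-g\cdot w\big)$ converges to the objective of (4.5). Move $z$ by $O(s^2)$ along $\bar v$ to a point $(x',t)\in C$. By (4.4) and (4.6), $\psi(x')\le\psi(y)+Ks^2$ for some $K\ge1$. Convexity gives $x'-y\in KW_s$. Since $s^2A_s^{-1}$ is bounded, $A_s^{-1}(\bar x-y)$ is bounded as well. Its limit points belong to $\hat\Phi$ by Lemma 3.1(a). Comparison with the feasible paths of Lemma 3.1(c) shows that they solve (4.5). The remaining assertions follow. □

## 5. Programs with a one-dimensional index set

We return to the setting of Theorem 3.1. Let $T$ be a finite union of compact intervals, let $b$ and $a$ be $C^\infty$, and let every zero of $b$ have finite order.

Translate an active index to $\tau=0$. Let $b_0\tau^{k_0}$ and $c_j\tau^{k_j}$ be the leading Taylor terms of $b$ and $a\cdot e_j$, omitting those $j$ for which $a\cdot e_j$ is flat. To the monomials

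$$b_0\tau^{k_0},\qquad c_ju_j\tau^{k_j}s^{\alpha_j},\qquad\tfrac12H(0)[\pi u]\,s^2$$

associate the points $(k_0,0)$, $(k_j,\alpha_j)$ and $(0,2)$. Their *Newton polygon* is the sum of their convex hull and $\mathbb R^2_+$. For a bounded edge $\Gamma$, let $P_\Gamma(u,\sigma)$ be the sum of the monomials on $\Gamma$, evaluated at $s=1$ and $\tau=\sigma$.

**PROPOSITION 5.1.** *The set $\hat\Phi$ is defined by the inequalities $P_\Gamma(u,\sigma)\le0$, taken over all active indices and all bounded edges. Here $\sigma$ ranges over $\mathbb R$ for an interior index, and over the inward half-line for an endpoint.*

PROOF. Near $(\tau,s)=(0,0)$, the function $E_s(\tau)$ is comparable with the largest of $|\tau|^{k_0}$, $|\tau|^{k_j}s^{\alpha_j}$ and $s^2$. The sum of the monomials differs from $h(D_su,\tau)$ by $o(E_s(\tau))$.

Take a sequence tending to $(0,0)$ along which the ratios of these quantities to the largest one converge. The nonzero limits correspond either to a bounded edge or to a vertex. For an edge $\Gamma$ of slope $-\vartheta$ we have, along a subsequence, $\tau/s^\vartheta\to\sigma\ne0$. The limit constraint is then a positive multiple of $P_\Gamma(u,\sigma)$, and every admissible $\sigma\ne0$ occurs in this way. A vertex gives the lowest or highest term of $P_\Gamma$ for an adjacent edge. Its inequality follows from those of the edge by letting $\sigma\to0$ or $|\sigma|\to\infty$. Inactive indices give only $-1\le0$. □

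Thus, once the weights are known, (3.5) is a linear minimization subject to finitely many univariate polynomial nonnegativity constraints. For one active index the weights have a closed form.

**PROPOSITION 5.2.** *Suppose in addition that $\Delta=\{0\}$ is an interior point of $T$, that $b(\tau)=-\tau^{2k}+O(|\tau|^{2k+1})$, and that $\nabla F(0)=-\lambda a(0)$ with $\lambda>0$. Let $J$ be the set of finite orders of vanishing at $0$ of the functions $a(\cdot)\cdot z$, $z\in Z$. Let $m$ be the least of $k$ and the positive even elements of $J$.*

*For $j\in J$ with $j\le m$, choose $e_j$ such that $a(\tau)\cdot e_j=\tau^j+O(|\tau|^{j+1})$. Complete these to a basis by vectors of order greater than $m$. Then the sections* (3.3) *are normalized by giving $e_j$ the weight $2-j/m$ and the other vectors the weight $1$. The set $\hat\Phi$ is defined by*

$$\sum_{j\in J,\ j\le m}u_j\sigma^j+\tfrac12H(0)[\pi u]\le\chi\,\sigma^{2k},\qquad\sigma\in\mathbb R,$$

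*where $\chi=1$ if $m=k$ and $\chi=0$ if $m<k$.*

PROOF. Consider the stated dilations. If $m=k$, Young's inequality gives $E_s\asymp s^2+\tau^{2k}$, and we put $\bar u=-e_0$. If $m<k$, it gives $E_s\asymp s^2+s\tau^m+\tau^{2k}$, and we put $\bar u=-e_0-e_m$. In both cases $b+a\cdot D_s\bar u\le-cE_s$ on $T$ for small $s$. So $D_s^{-1}C$ contains a fixed ball about $\bar u$, and a small multiple of this ball lies in $D_s^{-1}\Sigma(s)$.

Let $D_su\in\Sigma(s)$. The coordinates of weight one are bounded, and so is $u_0=-\ell(u)/\lambda$. The remaining coordinates have odd indices $j<m$. The constraints at $\tau=s^{1/m}\sigma$, $|\sigma|\le1$, give

$$\sum_{j\in J,\ 0<j<m}u_j\big(\sigma^j+o(1)\big)\le O(1).$$

A nonzero odd polynomial takes a positive value on $[-1,1]$. By compactness of the unit sphere of coefficients, these $u_j$ are bounded too. Thus the dilations normalize the sections.

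Now apply Proposition 5.1. If $m=k$, there is one edge. If $m<k$, there are two. The second gives only $u_m\le0$, which follows from the first. □

**EXAMPLE 5.1.** In (1.2) we have $k=m=3$ and $J=\{0,1,3\}$. The weights of $x_1,x_2,x_3$ are $1,5/3,2$, and

$$\hat\Phi=\{u:u_1\sigma^3+u_2\sigma-\sigma^6\le u_3\ \text{ for all }\sigma\}.$$

The identity

$$\sigma^6-10\sigma^3+12\sigma+5=(\sigma^2-\sigma-1)^2(\sigma^2+2\sigma+5)$$

shows that $(10,-12,5)\in\hat\Phi$ and that the curve in §1 is feasible. The two active values of $\sigma$ have opposite signs, so no change of $u_2$ permits a smaller $u_3$. By homogeneity and symmetry,

$$V(d_1,0,0)=(1/20-c)\,d_1^2.$$

Hence quadratic growth holds exactly when $c<1/20$.

A feasible parabola with a critical tangent $d$ must have $d\in Z_1$, by (3.5). It corresponds to $u_2=0$, which forces $u_3\ge d_1^2/4$. So parabolas give the wrong threshold $1/4$.

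**EXAMPLE 5.2.** Minimize $x_2+x_1^2$ subject to

$$t\tau-x_1\tau^2-x_2-\tau^6\le0,\qquad\tau\in[-1,1].$$

Corollary 4.1(a) applies with $p_0=0$, and $(\mathscr L)$ is solvable. Here $k=3$, $J=\{0,1,2\}$ and $m=2$. The constraint $t\ge0$ retains half of the ball constructed in Proposition 5.2, so the weights of $x_1,t,x_2$ are $1,3/2,2$. The program $(Q)$ reduces to minimizing $1/(4u_1)+u_1^2$ over $u_1>0$. Therefore

$$\varphi(t)\sim\tfrac34t^{4/3},\qquad\bar x_1(t)\sim\tfrac12t^{2/3},\qquad\bar x_2(t)\sim\tfrac12t^{4/3}.$$

**EXAMPLE 5.3.** Any rational numbers $1=\alpha_1<\dots<\alpha_N=2$ occur as weights. Write $\alpha_{j+1}/\alpha_j=k_j/(k_j-i_j)$ with integers $0<i_j<k_j$. Minimize $z_N$ subject to

$$z_j\tau^{i_j}-\tau^{k_j}\le z_{j+1},\qquad\tau\in[0,1],\quad1\le j<N.$$

Near the origin these constraints read $z_{j+1}\ge c_j(z_j^+)^{\alpha_{j+1}/\alpha_j}$ with $c_j>0$. The sections are therefore normalized by the given weights. Moreover, every feasible curve with $z_1\sim s$ and $z_N=O(s^2)$ has $z_j\asymp s^{\alpha_j}$ for all $j$. Thus second-order analysis in $N$ variables can require $N$ different powers of $s$, even for polynomial data.

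## References

Ben-Tal, A. and Zowe, J. (1982). A Unified Theory of First and Second Order Conditions for Extremum Problems in Topological Vector Spaces. *Math. Programming Stud.* **19** 39–76.

Bonnans, J. F. and Cominetti, R. (1996). Perturbed Optimization in Banach Spaces III: Semi-infinite Optimization. *SIAM J. Control Optim.* **34** 1555–1567.

Bonnans, J. F., Cominetti, R. and Shapiro, A. (1998). Sensitivity Analysis of Optimization Problems under Second Order Regular Constraints. *Math. Oper. Res.* **23** 806–831.

Bonnans, J. F., Cominetti, R. and Shapiro, A. (1999). Second Order Optimality Conditions Based on Parabolic Second Order Tangent Sets. *SIAM J. Optim.* **9** 466–492.

Bonnans, J. F., Ioffe, A. D. and Shapiro, A. (1992). Expansion of Exact and Approximate Solutions in Nonlinear Programming. *Proc. French-German Conference on Optimization*, Lecture Notes in Economics and Mathematical Systems, Springer, Berlin, pp. 103–117.

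Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

Christof, C. and Wachsmuth, G. (2018). No-Gap Second-Order Conditions via a Directional Curvature Functional. *SIAM J. Optim.* **28** 2097–2130.

Cominetti, R. (1990). Metric Regularity, Tangent Sets, and Second-order Optimality Conditions. *Appl. Math. Optim.* **21** 265–287.

van den Dries, L. and Miller, C. (1996). Geometric Categories and O-minimal Structures. *Duke Math. J.* **84** 497–540.

Gauvin, J. and Janin, R. (1988). Directional Behaviour of Optimal Solutions in Nonlinear Mathematical Programming. *Math. Oper. Res.* **13** 629–649.

Gollan, B. (1984). On the Marginal Function in Nonlinear Programming. *Math. Oper. Res.* **9** 208–221.

Hettich, R. P. and Jongen, H. Th. (1977). Semi-infinite Programming: Conditions of Optimality and Applications. In *Optimization Techniques*, Part 2 (J. Stoer, Ed.), Springer, New York.

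Ioffe, A. D. (1991). Variational Analysis of a Composite Function: A Formula for the Lower Second Order Epi-derivative. *J. Math. Anal. Appl.* **160** 379–405.

Kawasaki, H. (1988). An Envelope-like Effect of Infinitely Many Inequality Constraints on Second-order Necessary Conditions for Minimization Problems. *Math. Programming* **41** 73–96.

Mohammadi, A., Mordukhovich, B. S. and Sarabi, M. E. (2021). Parabolic Regularity in Geometric Variational Analysis. *Trans. Amer. Math. Soc.* **374** 1711–1763.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

Schulz, H. (1991). Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms. *Indiana Univ. Math. J.* **40** 1267–1275.

Shapiro, A. (1994a). On Lipschitzian Stability of Optimal Solutions of Parametrized Semi-infinite Programs. *Math. Oper. Res.* **19** 743–752.

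Shapiro, A. (1994b). Directionally Nondifferentiable Metric Projection. *J. Optim. Theory Appl.* **81** 203–204.
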